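# A Simple Proof of Strong Polynomiality for Controlled Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zadorojniy, Even and Shwartz proved that an irreducible Markov Decision Process (MDP) with $n$ states and $k$ actions can be solved in $O(n^4k^2)$ arithmetic operations if it has a coupling property, as controlled $M/M/1$ queues do. We give a short, self-contained proof of this theorem. We admit the state-action pairs one at a time, from the last state to the first. Each new pair carries a toll, which is lowered to zero. Every resulting change of policy increases the occupation measure of that pair, so the coupling property directly dictates the direction of the change. This gives an optimal policy after fewer than $2nk$ changes and $O(n^3k^2)$ operations, for both discounted and expected average cost. The proof needs no uniqueness assumption, no exponential weights, and no estimates of occupation measures.

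**Keywords:** Markov Decision Process (MDP), Controlled Queues, Coupling Property, Parametric Simplex Method, $M/M/1$ Queue.

## 1 Introduction

An algorithm for MDPs with $n$ states and $k$ actions is strongly polynomial if its number of arithmetic operations is polynomial in $n$ and $k$, and its numbers have length polynomial in the input length. The simplex method with Dantzig's rule has this property if the discount factor is fixed [11] or the transitions are deterministic [8]. Recent preprints give strongly polynomial algorithms for all linear programs [6, 5], with long proofs and with running times of degree 50 or more. We use none of these results.

Zadorojniy, Even and Shwartz [12] introduced a *coupling property* and verified it for controlled $M/M/1$ queues with expected average cost. Their main result [12, Theorem 24 and Corollary 26] is that an irreducible MDP with this property can be solved in $O(n^4k^2)$ operations, in either cost model. Their proof has three parts:

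1. A random perturbation of the costs secures a uniqueness assumption.
2. Under this assumption, the optimal policies of a family of constrained MDPs are shown to form a path.
3. An auxiliary cost with exponentially growing weights is built from a lower bound on the occupation measures. An estimate then shows that the actions are monotone along the path.

The closest later work is by Even and Zadorojniy [2]. They solve controlled random walks in $O(n^3k^2)$ operations using the shadow-vertex rule of Gass and Saaty [3].¹ That rule also follows a path determined by one auxiliary cost, chosen for the whole run.

**Contribution.** We prove the theorem of [12] for every irreducible MDP with the coupling property, in both cost models. The standard ratio test of [3] replaces parts 1 and 2 above. The new point is that part 3 can be dropped as well, because no auxiliary cost has to be designed for the whole run. The coupling property is a statement about a single coordinate of the occupation measure. We therefore use a single coordinate as the auxiliary cost, and change the coordinate from phase to phase. Monotonicity of the actions is then the coupling property read in the contrapositive.

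The argument consists of three standard facts about reduced costs and two short lemmas, all proved below. It also gives slightly more than [12]. The running time is $O(n^3k^2)$. The algorithm is deterministic and exact for every cost vector. Moreover, it does not need to know the orders on the actions for which the coupling property holds.

Several ingredients are borrowed. The coupling property, and counting steps by monotonicity of the actions, come from [12]. Our order of phases is suggested by making the weights of [12] infinitely far apart. In linear complementarity, Van der Heyden [10] adds one variable at a time, and Pang and Chandrasekaran [7] bound parametric pivoting by monotonicity.

**Organization.** Sec. 2 reviews MDPs and reduced costs. Sec. 3 states the coupling property. Sec. 4 contains the algorithm and the proof of the theorem, and Sec. 5 discusses the assumptions. Appendix A verifies the coupling property for queues. Appendix B, which the main proof does not use, gives a short analysis of the particular algorithm of [12].

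¹ Our comparison with [2] is based on its published abstract only.

## 2 Background

### 2.1 Definition of MDP

An MDP has states $X=\{0,\dots,n-1\}$ and actions $U=\{0,\dots,k-1\}$. Taking action $u$ in state $x$ costs $c(x,u)$ and leads to state $y$ with probability $P(y|x,u)$. The initial state has a given distribution $\nu$.

A *policy* is a map $\pi:X\to U$. Randomization and memory do not lower the optimal cost in the models below [9]. We say that $\pi$ *uses* the pairs $(x,\pi(x))$. The policy $\pi^{x,u}$ takes action $u$ in state $x$ and agrees with $\pi$ elsewhere. Passing from $\pi$ to $\pi^{x,u}\neq\pi$ is called a *switch* in state $x$.

**Cost models.** We treat both models with one parameter $\beta\in(0,1]$. A value $\beta<1$ is a discount factor, and $\beta=1$ stands for expected average cost. Let $r_t(x,u)$ be the probability, under $\pi$, that the state and action at time $t$ are $x$ and $u$. The *occupation measure* of $\pi$ is the probability vector

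$$\rho_\pi\triangleq(1-\beta)\sum_{t\ge0}\beta^t r_t\quad(\beta<1),\qquad \rho_\pi\triangleq\lim_{T\to\infty}\frac1T\sum_{t<T}r_t\quad(\beta=1).$$

A policy is *optimal* if it minimizes $C(\pi)\triangleq c\cdot\rho_\pi$. We abbreviate $\rho_\pi(x,\pi(x))$ to $\rho_\pi(x)$. Conditioning on the previous step gives the balance equations

$$\rho_\pi(y)=(1-\beta)\,\nu(y)+\beta\sum_{x\in X}P(y|x,\pi(x))\,\rho_\pi(x).\tag{1}$$

**Assumption 1 (irreducibility)** *The Markov chain of every policy is irreducible.*

In particular, $\rho_\pi(x)>0$ for every policy $\pi$ and state $x$.

### 2.2 Reduced Costs

Let $A$ be the $n\times nk$ matrix with entries

$$A_{y,(x,u)}\triangleq\mathbf 1[y=x]-\beta P(y|x,u)+\beta\nu(y).$$

By Eq. 1, $A\rho_\pi=\nu$ for every policy $\pi$. Let $B_\pi$ consist of the $n$ columns of $A$ indexed by the pairs that $\pi$ uses.

The matrix $B_\pi$ is invertible. Indeed, suppose that $B_\pi z=0$. Each column sums to one, so $\sum_xz(x)=0$, and hence $z(y)=\beta\sum_xP(y|x,\pi(x))z(x)$ for all $y$. If $\beta<1$, then $\|z\|_1\le\beta\|z\|_1$. If $\beta=1$, then by irreducibility $z$ is a multiple of the stationary distribution, and its sum is zero. In both cases $z=0$.

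For a row vector $f\in\mathbb R^{nk}$, let $f|_\pi$ be its restriction to the pairs used by $\pi$. The *reduced cost* of $f$ is

$$\bar f_\pi\triangleq f-f|_\pi B_\pi^{-1}A.\tag{2}$$

It depends linearly on $f$. It is the only vector that vanishes on the pairs used by $\pi$ and differs from $f$ by a combination of the rows of $A$. For any policy $\tau$ we have $A(\rho_\tau-\rho_\pi)=0$ and $\bar f_\pi\cdot\rho_\pi=0$. Therefore

$$f\cdot\rho_\tau-f\cdot\rho_\pi=\bar f_\pi\cdot\rho_\tau.\tag{3}$$

**Proposition 1** *Let $\pi$ be a policy and let $\tau=\pi^{x,u}$.*

*(i) If $\bar c_\pi\ge0$, then $\pi$ is optimal.*

*(ii) The numbers $\bar f_\pi(x,u)$ and $f\cdot\rho_\tau-f\cdot\rho_\pi$ have the same sign.*

*(iii) If $\bar f_\pi(x,u)=0$, then $\bar f_\tau=\bar f_\pi$.*

**Proof:** Part (i) follows from Eq. 3 with $f=c$. For (ii), the right side of Eq. 3 equals $\bar f_\pi(x,u)\rho_\tau(x)$, and $\rho_\tau(x)>0$. In (iii), $\bar f_\pi$ vanishes on the pairs used by $\tau$, so it has both properties that characterize $\bar f_\tau$. ■

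## 3 The Coupling Property

The property says that raising the action in one state never lowers the occupation measure of an earlier state.

**Definition 1 (coupling property [12])** *An MDP has the* coupling property *if there are linear orders $\le_x$ on $U$, one for each state, such that for all $\pi$, $x$ and $u$,*

$$\pi(x)\le_x u\quad\Longrightarrow\quad\rho_\pi(i,j)\le\rho_{\pi^{x,u}}(i,j)\quad\text{for all } i<x \text{ and } j\in U.$$

### 3.1 Examples: Controlled Queues and Random Walks

In a *birth-death* MDP, state $x$ leads only to $x-1$, $x$ or $x+1$. Write $p(x,u)\triangleq P(x-1|x,u)$ and $q(x,u)\triangleq P(x+1|x,u)$. These probabilities are required to be positive, except that $p(0,u)=q(n-1,u)=0$. Thus Assumption 1 holds.

Call such an MDP *ordered* if, in each state $x\ge1$, the actions can be ordered so that $p(x,\cdot)$ is nondecreasing and $q(x,\cdot)$ is nonincreasing. All the examples of [12] are ordered:

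- In a discrete time $M/M/1$ queue with controlled service, $q$ does not depend on the action.
- In a queue with controlled arrivals, $p$ does not depend on the action.
- In a controlled nonabsorbing random walk, $p+q=1$ in the interior states.

The next lemma is proved in Appendix A.

**Lemma 2** *Every ordered birth-death MDP has the coupling property, in both cost models.*

## 4 A Strongly Polynomial Algorithm

Throughout this section the MDP is irreducible and has the coupling property. The numbering of the actions need not agree with the orders $\le_x$.

### 4.1 Algorithm Description

Algorithm 1 keeps a set $S$ of *admitted* pairs and a policy $\pi$ that uses only admitted pairs. *Phase* $(i,j)$, in lines 4–7, admits the pair $(i,j)$ and reoptimizes.

One may think of the new pair as carrying a toll $\lambda$, so that the cost vector is $c+\lambda d$, where $d$ is the unit vector of that pair. The toll starts high and falls to zero. Line 6 finds the first switch that becomes worthwhile as it falls.

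---

**Algorithm 1** Finding an optimal policy. Ties are broken arbitrarily.

1. $\pi\leftarrow(0,\dots,0)$ and $S\leftarrow X\times\{0\}$
2. **for** $i=n-1$ **down to** $0$ **do**
3. &emsp;**for** $j=1$ **to** $k-1$ **do**
4. &emsp;&emsp;add $(i,j)$ to $S$, and let $d\in\mathbb R^{nk}$ be the unit vector of $(i,j)$
5. &emsp;&emsp;**while** $N\triangleq\{a\in S:\bar c_\pi(a)<0\}$ is not empty **do**
6. &emsp;&emsp;&emsp;$(x,u)\leftarrow\operatorname{argmax}\{-\bar c_\pi(a)/\bar d_\pi(a): a\in N\}$
7. &emsp;&emsp;&emsp;$\pi\leftarrow\pi^{x,u}$
8. **return** $\pi$

---

No pair used by $\pi$ lies in $N$, so line 7 always changes the policy.

### 4.2 Correctness

The first lemma is the usual invariant of the parametric simplex method [3]. It also shows that line 6 never divides by zero.

**Lemma 3** *Whenever line 5 is reached, there is a number $\lambda\ge0$ such that*

$$\bar c_\pi+\lambda\bar d_\pi\ge0\quad\text{on }S.\tag{4}$$

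*Consequently, $\bar d_\pi>0$ on $N$.*

**Proof:** The last assertion follows from Eq. 4, since $\bar c_\pi<0$ on $N$. We prove Eq. 4 by induction.

When phase $(i,j)$ begins, $\pi$ does not use $(i,j)$, so $\bar d_\pi=d$. Also, $\bar c_\pi\ge0$ on $S\setminus\{(i,j)\}$. In the first phase this holds because $\pi$ uses all these pairs, and later it holds because the previous phase has ended. Hence any large $\lambda$ satisfies Eq. 4.

Now assume Eq. 4, suppose that $N\ne\emptyset$, and let $\mu$ be the maximum ratio in line 6. Then $0<\mu\le\lambda$. We claim that Eq. 4 holds with $\mu$ in place of $\lambda$. On $N$ this follows from the definition of $\mu$. On $S\setminus N$ the inequality holds for the coefficients $0$ and $\lambda$, and hence for $\mu$.

Finally, $\bar c_\pi+\mu\bar d_\pi$ vanishes at the chosen pair $(x,u)$. By Proposition 1(iii) with $f=c+\mu d$, the switch leaves this vector unchanged. Thus the new policy satisfies Eq. 4 with coefficient $\mu$. ■

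The second lemma is the only step that uses the coupling property.

**Lemma 4** *The first switch of phase $(i,j)$, if there is one, sets $\pi(i)=j$. Every later switch of the phase occurs in a state $x>i$ and raises the action in the order $\le_x$.*

**Proof:** Consider a switch from $\pi$ to $\tau=\pi^{x,u}$ in this phase. By Lemma 3, $\bar d_\pi(x,u)>0$. By Proposition 1(ii), this means that

$$\rho_\tau(i,j)>\rho_\pi(i,j).\tag{5}$$

In particular, $\tau$ uses $(i,j)$. So the first switch sets the action in state $i$ to $j$, and no later switch of the phase changes it. States below $i$ have only one admitted action. Hence every later switch has $x>i$.

If such a switch lowered the action, then the switch back from $\tau$ to $\pi$ would raise it. The coupling property would give $\rho_\tau(i,j)\le\rho_\pi(i,j)$, contrary to Eq. 5. ■

**Theorem 5** *For every irreducible MDP with the coupling property, in either cost model, Algorithm 1 returns an optimal policy after at most $2n(k-1)$ switches.*

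**Proof:** Fix a state $x$ and apply Lemma 4. The action in $x$ does not change before the phases $(x,1),\dots,(x,k-1)$. It changes at most once in each of these phases. Afterwards it only rises in $\le_x$, so it changes at most $k-1$ more times. This proves the bound, and the algorithm terminates. At that point $S=X\times U$ and $\bar c_\pi\ge0$, so $\pi$ is optimal by Proposition 1(i). ■

If the actions in each state are numbered according to $\le_x$, then the first switch of a phase also raises an action. The bound then improves to $n(k-1)$.

### 4.3 Running Time

**Corollary 6** *Algorithm 1 is strongly polynomial and performs $O(n^3k^2)$ arithmetic operations, independently of $\beta$. In particular, this holds for controlled discrete time $M/M/1$ queues in both cost models.*

**Proof:** We maintain $B_\pi^{-1}$. Computing it initially takes $O(n^3)$ operations. A switch replaces one column of $B_\pi$, so one pivot updates the inverse in $O(n^2)$ operations.

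Line 5 is reached once per phase and once per switch, hence at most $3n(k-1)$ times. Each time, computing $\bar c_\pi$ and $\bar d_\pi$ by Eq. 2 and executing line 6 takes $O(n^2k)$ operations.

By Cramer's rule, the entries of $B_\pi^{-1}$, $\bar c_\pi$ and $\bar d_\pi$ are ratios of determinants of order at most $n+1$, with entries from $A$, $c$ and $d$. For rational input they therefore have polynomial length. One may clear denominators and pivot in integers as in [1]. The statement about queues follows from Lemma 2. ■

## 5 Discussion

Theorem 5 bounds the switches by following the actions, and never requires the toll to decrease strictly. This is why ties are harmless and no uniqueness assumption is needed.

Irreducibility served only to make $B_\pi$ invertible and $\rho_\pi(x)$ positive. For $\beta<1$, invertibility is automatic. In that model it therefore suffices that every policy reaches every state from the initial distribution, which is the relaxation noted in [12, Sec. 8].

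## References

[1] J. Edmonds, *Systems of distinct representatives and linear algebra*, Journal of Research of the National Bureau of Standards **71B** (1967), 241–245.

[2] G. Even and A. Zadorojniy, *Strong polynomiality of the Gass-Saaty shadow-vertex pivoting rule for controlled random walks*, Annals of Operations Research **201** (2012), 159–167.

[3] S. Gass and T. Saaty, *The computational algorithm for the parametric objective function*, Naval Research Logistics Quarterly **2** (1955), 39–45.

[4] L. Kleinrock, *Queueing systems, volume I: theory*, Wiley, 1975.

[5] Y. Li, J. Tang, and C. Fang, *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.

[6] OpenAI, *Strongly polynomial linear programming*, preprint, November 2026.

[7] J.-S. Pang and R. Chandrasekaran, *Linear complementarity problems solvable by a polynomially bounded pivoting algorithm*, Mathematical Programming Study **25** (1985), 13–27.

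[8] I. Post and Y. Ye, *The simplex method is strongly polynomial for deterministic Markov decision processes*, Mathematics of Operations Research **40** (2015), 859–868.

[9] M.L. Puterman, *Markov decision processes: discrete stochastic dynamic programming*, Wiley, 1994.

[10] L. Van der Heyden, *A variable dimension algorithm for the linear complementarity problem*, Mathematical Programming **19** (1980), 328–346.

[11] Y. Ye, *The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate*, Mathematics of Operations Research **36** (2011), 593–603.

[12] A. Zadorojniy, G. Even, and A. Shwartz, *A strongly polynomial algorithm for controlled queues*, Mathematics of Operations Research **34** (2009), 992–1007. Statement numbers refer to the version of April 19, 2009.

## A Proof That Queues Have the Coupling Property

**Proof of Lemma 2.** Definition 1 imposes nothing on switches in state $0$, so let $\tau=\pi^{s,u}$ with $s\ge1$ and $\pi(s)\le_su$. Write $\rho(x)$, $p_x$ and $q_x$ for the occupation measure and transition probabilities under $\pi$, and use primes for $\tau$. Then $p'_x\ge p_x$ and $q'_x\le q_x$, with equality for $x\ne s$.

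Summing Eq. 1 over $y\le x$ gives, for $0\le x\le n-2$,

$$p_{x+1}\,\rho(x+1)=q_x\,\rho(x)+\frac{1-\beta}{\beta}\sum_{y\le x}\bigl(\rho(y)-\nu(y)\bigr).\tag{6}$$

The same holds with primes. For $\beta=1$ this is the familiar balance of flow across a cut [4].

Suppose that $\rho'(0)<\rho(0)$. If $\rho'(y)<\rho(y)$ for all $y\le x$, then Eq. 6 gives

$$p_{x+1}\,\rho'(x+1)\le p'_{x+1}\,\rho'(x+1)<p_{x+1}\,\rho(x+1).$$

By induction, $\rho'<\rho$ in every state. This is impossible, since both vectors sum to one. Hence $\rho'(0)\ge\rho(0)$.

For $x+1<s$, Eq. 6 has the same coefficients under both policies, and its right side is nondecreasing in $\rho(0),\dots,\rho(x)$. By induction, $\rho'(x)\ge\rho(x)$ for all $x<s$. The two policies take the same actions in these states, so this is the coupling property. ■

## B The Algorithm of Zadorojniy, Even and Shwartz

Proposition 1 also yields the theorem for the particular algorithm of [12], again without uniqueness. Number the actions in each state according to $\le_x$. Let $\rho_{\min}\triangleq\min_{\pi,x}\rho_\pi(x)$, and fix $R>1/\rho_{\min}$. This is weaker than the condition on $R$ in [12, Eq. 5].

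Such an $R$ is easy to find. Let $\eta$ be the least positive transition probability. Under any policy, some state has measure at least $1/n$. Applying Eq. 1 along a shortest path from that state gives $\rho_{\min}\ge(\beta\eta)^{n-1}/n$.

Algorithm 2 of [12] sets $d(x,u)\triangleq R^{k(n-x)+u}$ and $D(\pi)\triangleq d\cdot\rho_\pi$, and starts at the policy $(0,\dots,0)$. While some switch increases $D$, it makes one such switch of least slope $\Delta C/\Delta D$. It returns the cheapest policy visited.

**Proposition 7** *For an irreducible MDP with the coupling property, this algorithm returns an optimal policy after at most $n(k-1)$ switches, however ties are broken.*

**Proof:** We first shorten the estimate of [12, Lemma 22]. Let $\tau=\pi^{i,j}$ with $j>\pi(i)$. By the coupling property, the states below $i$ contribute at least as much to $D(\tau)$ as to $D(\pi)$. The remaining states together contribute at most $d(i,j)/R$ to $D(\pi)$, and at least $\rho_{\min}d(i,j)$ to $D(\tau)$. Hence $D(\tau)>D(\pi)$. A switch therefore increases $D$ exactly when it raises an action, which proves the bound.

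For each visited policy, consider the interval

$$J_\pi\triangleq\{\lambda\in\mathbb R:\bar c_\pi-\lambda\bar d_\pi\ge0\}.$$

By Proposition 1(ii), the first policy has $\bar d_\pi>0$ on all pairs that it does not use. Its interval thus contains all sufficiently negative numbers.

By Eq. 3, the slope of the switch to a pair $a$ is $\bar c_\pi(a)/\bar d_\pi(a)$. So if $J_\pi$ is nonempty, the slope chosen at $\pi$ is its right endpoint. By Proposition 1(iii), this endpoint also belongs to the interval of the next policy.

The last policy has $\bar d_\pi\le0$, so its interval is unbounded above. The intervals therefore cover $\mathbb R$. One of them contains $0$, and its policy is optimal by Proposition 1(i). ■

Implemented as in Corollary 6, this algorithm also takes $O(n^3k^2)$ operations.
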